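# The Optimal Acceleration Exponent of Block Gauss–Seidel Cycles on Mesh-Interconnected Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how far the block Gauss–Seidel with line search method of Lin and Lin can be accelerated on positive definite quadratic problems with a prescribed interconnection. Fix a connected graph of subnetworks and the order in which they are visited, let the subnetwork sizes be arbitrary, and let $\kappa$ be the block-scaled condition number. For large $\kappa$, every method that linearly combines the directions produced by the cycles needs $\Omega(\kappa^{\gamma}\ln(1/\varepsilon))$ cycles in the worst case to reach relative error $\varepsilon$. The exponent $\gamma\in[1/2,1)$ is given by a semidefinite program on the ordered graph. In exact arithmetic, predetermined step-sizes attain this bound up to a factor depending only on the ordered graph. We bound $\gamma$ by the clique, Lovász, and circular chromatic numbers. On a rectangular mesh, $\gamma=1/2$ for the row-by-row order and $\gamma=0.586\ldots$ for the serpentine order. There are also regular graphs of arbitrarily large girth on which every order has $\gamma$ as close to $1$ as desired.**

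## I. Introduction

Consider the quadratic problem

$$\min_{s\in\Re^n}\; Q(s)=\tfrac12 s^TCs+g^Ts \tag{1}$$

where $C$ is symmetric positive definite and $s$ is partitioned into $p$ subvectors, one for each subnetwork of a large system. Lin and Lin [1] obtain search directions for nonlinear problems by solving (1) approximately. Their block Gauss–Seidel with line search (BGSLS) method minimizes over the subvectors in a fixed order, then performs an exact line search along the resulting displacement. They prove convergence, but leave open both the rate and the best way to divide the network.

We ask how much can be gained by replacing the line search with the best possible use of the same cycles. The answer depends on which subnetworks are adjacent and on the order in which they are visited.

One case is classical. For a consistent ordering, Young's theory [2] shows that the Gauss–Seidel eigenvalues are real, and Chebyshev acceleration [3] gives a square-root dependence on the condition number. Varga [4] compared other orderings when the Jacobi matrix is nonnegative. Sun and Ye [5] studied the worst case of unaccelerated cycles. In the language of cyclic projections, BGSLS is the acceleration of Gearhart and Koshy [6], whose multidirectional version is a Krylov method [7]. Numerical ranges of products of projections were bounded in [8] and characterized in [9], in terms of the number of factors. To our knowledge, the best accelerated rate for a general prescribed interconnection and order has not been determined.

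In this paper we find that rate, up to a constant factor, for every connected ordered graph. The main step is to identify the exact angle at which Gauss–Seidel eigenvalues can approach $1$ under a given sparsity pattern. We then relate this angle to the structure of the graph. The passage from a region of the complex plane to an iteration count uses established tools: conformal mapping [10] and numerical ranges [12], [13]. See [11] for recent degree and complexity bounds on annular sectors.

Our lower bound concerns cycles in one fixed order, as in [1]. Conjugate gradients with a block Jacobi or symmetric Gauss–Seidel preconditioner use other directions and retain their usual square-root bound.

## II. Limits of Acceleration

### A. Span Methods

Let $G$ be a connected graph on the vertices $1,\dots,p$, where $p\ge2$. The numbering is the order of the cycle and is regarded as part of $G$. Let $D$ be the block diagonal part of $C$, and let $T$ be its block lower triangular part, including $D$.

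For $\kappa\ge1$, let $\mathcal C(G,\kappa)$ consist of the real symmetric positive definite block matrices, with arbitrary block sizes, such that

$$C_{jk}=0\ \text{ for distinct nonadjacent } j,k,\qquad D\preceq\kappa C. \tag{2}$$

The smallest such $\kappa$ is within a factor $p$ of the spectral condition number of $D^{-1}C$. Throughout, constants, including those implied by $O$ and $\Theta$, depend only on $G$.

Let $s^*$ solve (1), and put $\|e\|_C^2=e^TCe$, so that $Q(s)-Q(s^*)=\frac12\|s-s^*\|_C^2$. One cycle moves $s$ to $s+d(s)$, where

$$d(s)=-K(s-s^*),\qquad K=T^{-1}C. \tag{3}$$

A *span method* with $t$ cycles evaluates $d$ at points $y_0=0,y_1,\dots,y_{t-1}$ and returns $y_t$, subject to

$$y_j\in\operatorname{span}\{d(y_0),\dots,d(y_{j-1})\}.$$

The coefficients may be chosen with full knowledge of $C$ and $g$. This includes BGSLS, every other step-size rule, and momentum, Anderson, or Krylov acceleration of the cycle. It also includes the entire algorithm of [1], with its restarts and Armijo steps, when the objective is quadratic with Hessian $C$. By induction from (3),

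$$y_t-s^*=-q(K)s^*,\qquad q\ \text{a real polynomial},\quad \deg q\le t,\quad q(0)=1. \tag{4}$$

The following standard estimates show that the worst-case cost of the exact line search is linear in $\kappa$ on every graph. Proofs for this section are in the Appendix.

*Lemma 2.1:* a) On $\mathcal C(G,\kappa)$, each BGSLS iteration multiplies $\|s-s^*\|_C^2$ by at most $1-1/(p^2\kappa)$. b) For $\kappa>2$, there is a problem in this class on which every iteration multiplies $\|s-s^*\|_C$ by exactly $(\kappa-2)/(\kappa+2)$.

### B. The Exponent of an Ordered Graph

Let $\mathcal H_G$ be the real vector space of complex Hermitian $p\times p$ matrices that vanish at all pairs of distinct nonadjacent vertices. Write $\mathbf 1$ for the vector of ones and $\mathrm i$ for the imaginary unit. Put

$$\sigma(X)=2\sum_{j>k}\operatorname{Im}X_{jk},\qquad 
\mathcal X=\{X\in\mathcal H_G:\ X\succeq0,\ X\mathbf 1=0,\ \operatorname{tr}X=1\}.$$

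The set $\mathcal X$ is compact, convex, and closed under complex conjugation. It contains the Laplacian of $G$ scaled to trace one. Define

$$\tau=\max_{X\in\mathcal X}\sigma(X),\qquad \varphi=\arctan\tau,\qquad \gamma=\frac{\pi}{2(\pi-\varphi)}. \tag{5}$$

Thus $\tau\ge0$ and $1/2\le\gamma<1$. The semidefinite program in (5) has order $p$, regardless of the number of variables in (1).

### C. The Lower Bound

For $A\in\mathcal H_G$, let $T(A)$ be its lower triangular part, including the diagonal. The next lemma shows that the possible eigenvalues near zero fill a corner of half-angle $\varphi$.

*Lemma 2.2:* There are $b_1,c_1>0$ with the following property. Suppose that $0<|\theta|\le b_1$, and that either $\theta$ is real and positive or $|\arg\theta|\le\varphi-c_1|\theta|$. Then there is a positive definite $A\in\mathcal H_G$ such that $\theta$ is an eigenvalue of $T(A)^{-1}A$ and

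$$\operatorname{diag}(A)\preceq \frac{c_1}{|\theta|}A.$$

Placing several such systems side by side gives a problem that is hard for all span methods at once.

*Theorem 2.1:* There are $c,\kappa_0>0$ such that, for every $\kappa\ge\kappa_0$ and $t\ge1$, some $C\in\mathcal C(G,\kappa)$ and $g\ne0$ have the following property. Every span method with $t$ cycles satisfies

$$\|y_t-s^*\|_C\ \ge\ \exp(-ct/\kappa^{\gamma})\,\|s^*\|_C. \tag{6}$$

The blocks of $C$ have size at most $2t+2$.

### D. A Matching Algorithm and its Convergence

*1) The Algorithm:* We keep the update of [1] and change only its step-size. The data are $\kappa$, $\gamma$, and a constant $B$.

*Step 0:* Set $s=0$, $R=B\kappa$, and $M=\lceil BR^\gamma\rceil$.

*Step 1:* For $j=3,\dots,M$, replace $s$ by $s+Rj^{-1/\gamma}d(s)$.

*Step 2:* Replace $s$ by $s+\frac12d(s)$, a total of $M$ times.

*Step 3:* Stop, or return to Step 1 for another pass.

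*2) Convergence:* Since $K$ need not be normal, its eigenvalues alone do not give an upper bound. The following lemma lets us control the numerical range of $K^{-1}$ with the same limiting angle $\varphi$.

*Lemma 2.3:* There is $c_2>0$ such that every positive semidefinite $X\in\mathcal H_G$ of trace one satisfies

$$|\sigma(X)|\le\tau+c_2\sqrt{\mathbf 1^*X\mathbf 1}.$$

*Theorem 2.2:* Let $B$ be sufficiently large, depending only on $G$. For every $\kappa\ge1$, $C\in\mathcal C(G,\kappa)$, and $g$, each pass of Steps 1 and 2 uses $O(\kappa^\gamma)$ cycles and multiplies $\|s-s^*\|_C$ by at most $1/2$.

Combining the two theorems gives the main result.

*Corollary 2.1:* For $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/2$, the least number of cycles with which a span method can guarantee $\|s-s^*\|_C\le\varepsilon\|s^*\|_C$ on $\mathcal C(G,\kappa)$ is

$$\Theta\big(\kappa^\gamma\ln(1/\varepsilon)\big).$$

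*Remark 2.1:* After one pass, $Q(s)\le\frac34Q(s^*)$, so for $g\neq0$ the output is a descent direction for the outer iteration of [1]. Individual steps within a pass can increase $Q$. Theorem 2.2 assumes exact arithmetic and makes no claim about rounding errors.

### E. Bounds on the Exponent

We use three graph parameters.

- The clique number is $\omega$.
- The strict vector chromatic number $\bar\vartheta$ is the least $h>1$ for which the vertices can be assigned real unit vectors with inner product $-1/(h-1)$ on every edge. It equals the Lovász number of the complement [14], [15].
- The circular chromatic number $\chi_c$ is the least $r\ge2$ for which there are numbers $\ell_j\in[0,r)$ with $1\le|\ell_j-\ell_k|\le r-1$ on every edge. It is at most the chromatic number [16].

*Theorem 2.3:* The following hold for every connected ordered graph $G$.

a) Passing to a connected subgraph with the inherited order cannot increase $\tau$. Moreover, $\tau\ge\cot(\pi/\omega)$.

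b) $\tau\ge\pi^{-1}\ln(\bar\vartheta-1)$.

c) Let $r\ge2$ be real. If there are real levels $\ell_j$ with $1\le\ell_j-\ell_k\le r-1$ for all adjacent $j>k$, then $\tau\le\cot(\pi/r)$.

d) If $G$ has a proper coloring with $h$ colors in which any two colors induce a forest, then $\tau\le h-1$.

The value $\tau=\cot(\pi/r)$ corresponds to $\gamma=r/(r+2)$. Ordering the vertices by an optimal circular coloring therefore gives the following result.

*Corollary 2.2:* The least exponent $\gamma_{\min}$ over all orders of a connected graph satisfies

$$\frac{\omega}{\omega+2}\le\gamma_{\min}\le\frac{\chi_c}{\chi_c+2}.$$

In particular, if the graph can be colored with $\omega$ colors, visiting one color class after another is optimal.

## III. Examples

### A. Rings and Consistent Orderings

Let $G$ be a ring of $p\ge3$ subnetworks. On one trip around the ring, suppose the vertex number increases $p_+$ times and decreases $p_-$ times. Then

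$$\tau=\frac{|p_+-p_-|}{p}\tan\frac{\pi}{p}. \tag{7}$$

To prove this, index $X\in\mathcal X$ by position around the ring. The equation $X\mathbf 1=0$ forces $\operatorname{Im}X_{k+1,k}$ to have a common value $f$, and $\sigma(X)=2(p_+-p_-)f$. Averaging over rotations preserves both feasibility and $f$. We may thus take $X_{kk}=1/p$ and $X_{k+1,k}=-1/(2p)+\mathrm if$. The eigenvalues are

$$\frac{1-\cos(2\pi m/p)}{p}+2f\sin(2\pi m/p),\qquad m=0,\dots,p-1.$$

They are nonnegative exactly when $2p|f|\le\tan(\pi/p)$, which proves (7).

An order is consistent if there are levels with $\ell_j-\ell_k=1$ for all adjacent $j>k$. In that case Theorem 2.3c) gives $\tau=0$. Otherwise some ring in $G$ has $p_+\ne p_-$, and Theorem 2.3a) and (7) give $\tau>0$. Hence $\gamma=1/2$ exactly for consistent orders.

### B. Regular Meshes

Place the subnetworks at the integer points $(x,y)$ of a rectangle with at least two rows and two columns. First visit the rows in turn, each from left to right.

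- With four neighbors, the levels $x+y$ satisfy Theorem 2.3c) with $r=2$.
- If the neighbors at $\pm(1,1)$ are added, the same levels give $r=3$.
- With eight neighbors, the levels $x+2y$ give $r=4$.

For the three-dimensional mesh with 26 neighbors in lexicographic order, the levels $x+2y+4z$ give $r=8$. Each of these meshes contains a clique of size $r$. Thus $\gamma=r/(r+2)$, and no other order does better. Such level functions are familiar from multicolor SOR [17].

Now take the four-neighbor mesh in *serpentine* order, with even rows visited from left to right and odd rows from right to left. Each unit square has $|p_+-p_-|=2$, so $\tau\ge1/2$ by (7).

For the reverse inequality, assign to the vertex $(x,y)$ the numbers

$$u=x+\tfrac{\mathrm i}{2}(-1)^y,\qquad \ell=-\tfrac12(-1)^yx-y.$$

On every edge with $j>k$, direct substitution gives $|u_j-u_k|=1$ and $\operatorname{Im}(\bar u_ju_k)=1+\ell_j-\ell_k$. For $X\in\mathcal X$ and any real levels,

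$$\sum_{j>k}(\ell_j-\ell_k)\operatorname{Im}X_{jk}=\sum_j\ell_j\operatorname{Im}(X\mathbf 1)_j=0. \tag{8}$$

Using also $X_{jj}=-\sum_{k\ne j}\operatorname{Re}X_{jk}$, we obtain

$$0\le u^*Xu=-\sum_{j>k}|u_j-u_k|^2\operatorname{Re}X_{jk}-2\sum_{j>k}\operatorname{Im}(\bar u_ju_k)\operatorname{Im}X_{jk}=\tfrac12-\sigma(X).$$

Thus $\tau=1/2$ for every size of the rectangle. Reversing alternate rows changes the optimal power of $\kappa$.

### C. Planar and Locally Tree-Like Networks

By the four color theorem, every connected planar graph has an order with $\gamma\le2/3$. This is optimal if four subnetworks are mutually adjacent. Borodin [18] proved that planar graphs have a coloring as in Theorem 2.3d) with $h=5$. Hence *every* order of a connected planar graph has $\tau\le4$ and $\gamma<0.87$.

The absence of short rings gives no such guarantee. For each prime $m\equiv1\pmod4$, there are connected $(m+1)$-regular graphs of arbitrarily large girth whose adjacency matrix $W$ satisfies $W\succeq-2\sqrt m\,I$. These are the nonbipartite graphs of [19]. If $Y$ is the Gram matrix in the definition of $\bar\vartheta$, then $\operatorname{tr}((W+2\sqrt m\,I)Y)\ge0$ gives $\bar\vartheta-1\ge(m+1)/(2\sqrt m)$. By Theorem 2.3b), every order has

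$$\tau\ge\frac1\pi\ln\frac{\sqrt m}{2}.$$

Consequently, for each $\eta>0$, there are regular graphs of a fixed degree and arbitrarily large girth on which every order has $\gamma>1-\eta$. By contrast, every order of a tree has $\gamma=1/2$.

### D. The Partition of the IEEE 118-Bus System

With line-flow measurements, two subnetworks are coupled only if a line joins them. Consider the eight subnetworks of [1], placing the unlisted bus 115 with its neighbors in subnetwork 2. The adjacent pairs are

$$12,\quad 23,\quad 24,\quad 36,\quad 46,\quad 56,\quad 67,\quad 68,\quad 78.$$

The levels $(0,1,2,2,2,3,4,5)$ give $r=3$, and $\{6,7,8\}$ is a clique. Therefore $\gamma=3/5$, and the numbering in [1] is optimal for this graph. Merging subnetworks 7 and 8 makes the order consistent and lowers the exponent to $1/2$. These are worst-case statements about the interconnection pattern, not about the particular matrices tested in [1].

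**TABLE I. Exact Values of the Exponent**

| Interconnection | Order | $\tau$ | $\gamma$ |
|---|---|---|---|
| Four-neighbor mesh | row by row | $0$ | $1/2$ |
| Ring of five | best | $\frac15\tan\frac\pi5$ | $0.524\ldots$ |
| Ring of five | around the ring | $\frac35\tan\frac\pi5$ | $0.575\ldots$ |
| Four-neighbor mesh | serpentine | $1/2$ | $0.586\ldots$ |
| Six-neighbor mesh | row by row | $1/\sqrt3$ | $3/5$ |
| 118-bus partition | as in [1] | $1/\sqrt3$ | $3/5$ |
| Eight-neighbor mesh | row by row | $1$ | $2/3$ |
| 26-neighbor mesh | lexicographic | $1+\sqrt2$ | $4/5$ |

## IV. Conclusion

For a fixed ordered interconnection, the worst-case cost of BGSLS can be reduced from order $\kappa$ to order $\kappa^\gamma$ cycles per digit by changing only its step-sizes. No linear combination of the cycle directions achieves a better order. The program (5) therefore gives a criterion for comparing partitions and visiting orders. We have not optimized the dependence of the constants on the graph, and the complexity of finding the best order for a general graph remains open.

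## Appendix

We use two auxiliary objects. Let $L\in\mathcal X$ be the scaled Laplacian, and let $\lambda>0$ be its least eigenvalue on $\mathbf 1^\perp$. Next, let

$$V=\{v\in\mathbb C^p:\operatorname{Im}(\mathbf 1^*v)=0\}.$$

The map $A\mapsto A\mathbf 1$ takes $\mathcal H_G$ onto $V$. Indeed, real parts are obtained from diagonal matrices, and imaginary parts with sum zero are obtained from purely imaginary entries on a spanning tree. Fix a real-linear map $\Lambda:\mathbb C^p\to\mathcal H_G$ with $\Lambda(v)\mathbf 1=v$ for $v\in V$.

For every $A\in\mathcal H_G$, we also have

$$z(A):=\mathbf 1^*T(A)\mathbf 1=\tfrac12\big(\operatorname{tr}A+\mathbf 1^*A\mathbf 1+\mathrm i\,\sigma(A)\big). \tag{A1}$$

*Proof of Lemma 2.1:* a) Put $e=s-s^*$ and $d=d(s)$. From $Ce=-Td$ and $T+T^T=C+D$,

$$\|e+d\|_C^2=\|e\|_C^2-\|d\|_D^2.$$

The Cauchy–Schwarz inequality, applied to each block, gives

$$\|e\|_C^2=-e^TTd\le p\|e\|_D\|d\|_D\le p\sqrt\kappa\,\|e\|_C\|d\|_D.$$

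This proves the bound for the unit step, and the line search does at least as well.

b) For $0<\theta<1$, let $A_\theta$ have unit diagonal, entries $-\sqrt{1-\theta}$ on one edge $k<j$, and zeros elsewhere. Then $A_\theta\succeq(\theta/2)I$. The vector with entries $1$ at $k$ and $\sqrt{1-\theta}$ at $j$ is an eigenvector of $T(A_\theta)^{-1}A_\theta$ with eigenvalue $\theta$.

Take $\theta=2/\kappa$, and form $C$ by adding one uncoupled variable to a block. Then $K$ has two $C$-orthonormal eigenvectors with eigenvalues $\theta$ and $1$. At an error with coordinates $(1,\pm\sqrt\theta)$, the exact step-size is $2/(1+\theta)$. The next error is $\frac{1-\theta}{1+\theta}(1,\mp\sqrt\theta)$, which proves b). □

*Proof of Lemma 2.2:* For real positive $\theta$, use $A_\theta$, taking $b_1<1$ and $c_1\ge2$. We now treat the other case.

For small $|\theta|$ and $X\in\mathcal X$, the real-linear equation

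$$A=X+\Lambda\big(\theta\,T(A)\mathbf 1\big) \tag{A2}$$

has a unique solution $A\in\mathcal H_G$. It depends continuously on $X$, and $\|A-X\|=O(|\theta|)$ uniformly on $\mathcal X$. By (A1), we may assume $\operatorname{Re}z(A)\ge1/4$.

Let $X^+$ attain the maximum in (5), and let $X^-$ be its complex conjugate. Put $\eta=h|\theta|$, where the constant $h$ is chosen below, and require $b_1\le1/h$. For $-1\le u\le1$, let $A_u$ solve (A2) with

$$X=\eta L+(1-\eta)\Big(\frac{1+u}2X^++\frac{1-u}2X^-\Big).$$

Then $\arg z(A_u)$ is continuous in $u$, and

$$\arg z(A_{\pm1})=\pm\varphi+O\big((h+1)|\theta|\big).$$

If $c_1$ is large enough in terms of $h$, the hypothesis on $\theta$ gives a value of $u$ with $\arg z(A_u)=-\arg\theta$. Write $A=A_u$.

Now $\theta z(A)$ is real and at least $|\theta|/4$. In particular, $\theta T(A)\mathbf 1\in V$, so (A2) gives

$$A\mathbf 1=\theta\,T(A)\mathbf 1,\qquad \mathbf 1^*A\mathbf 1\ge|\theta|/4. \tag{A3}$$

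It remains to prove definiteness. Write $x=\zeta\mathbf 1+y$ with $y\perp\mathbf 1$. By (A3) and $X\succeq\eta L$,

$$x^*Ax\ge|\theta|\Big(\tfrac14|\zeta|^2-c'|\zeta|\,\|y\|+(h\lambda-c')\|y\|^2\Big).$$

Here $c'$ is independent of $h$, because the estimates for (A2) are uniform on $\mathcal X$. Choose $h$ so that the quadratic form in parentheses is positive definite. Then $A\succeq c''|\theta|I$ for some $c''>0$, while $\operatorname{diag}(A)\preceq2I$ for small $|\theta|$. Enlarging $c_1$ completes the proof. □

*Proof of Theorem 2.1:* We construct a set of realizable eigenvalues, bound polynomials on that set, and select finitely many of its points.

i) If $\varphi=0$, put $b=b_1$. Otherwise put $b=\min\{b_1,(\sin\varphi)/c_1\}$. Let $\delta=c_1/\kappa$, and choose $\kappa_0$ so that $\delta\le b/4$. Define the compact lens

$$E=\{\delta,b\}\cup\Big\{\theta:\ \Big|\arg\frac{\theta-\delta}{b-\theta}\Big|\le\varphi\Big\}.$$

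It lies in the disk with diameter $[\delta,b]$, so $\delta\le|\theta|\le b$ on $E$. For $\varphi=0$ it is the segment $[\delta,b]$.

Let $\theta\in E$ be nonreal. In the triangle with vertices $0,b,\theta$, let $\psi_0=|\arg\theta|$ and $\psi_b$ be the angles at $0$ and $b$. Since $\psi_0\le|\arg(\theta-\delta)|$, we have $\psi_0+\psi_b\le\varphi$. The law of sines gives

$$\frac{|\theta|}{b}=\frac{\sin\psi_b}{\sin(\psi_0+\psi_b)}\le\frac{\sin(\varphi-\psi_0)}{\sin\varphi}\le\frac{\varphi-\psi_0}{\sin\varphi}.$$

Hence $|\arg\theta|\le\varphi-c_1|\theta|$. Lemma 2.2 thus applies to every point of $E$, and supplies a matrix with $\operatorname{diag}(A)\preceq\kappa A$.

ii) The principal power

$$w(\theta)=\Big(\frac{\delta-\theta}{b-\theta}\Big)^{\gamma}$$

maps the exterior of $E$ conformally onto the right half-plane, with $w(\infty)=1$. Therefore $\Phi=(1-w)/(1+w)$ maps it onto the unit disk and vanishes at infinity.

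For $q$ as in (4), the function $q\Phi^t$ is holomorphic outside $E$, including at infinity. Since $w(0)=(\delta/b)^\gamma\le1/2$, the maximum principle gives

$$\max_E|q|\ge\Phi(0)^t\ge\exp\big(-3t(\delta/b)^\gamma\big)=:\rho. \tag{A4}$$

iii) The polynomials in (4) form a real affine space of dimension $t$. On this space, $\max_E|q|^2$ attains its minimum at some $q_*$. Consider the gradients at $q_*$ of the functions $q\mapsto|q(\theta)|^2$, for those $\theta$ at which $|q_*|$ is maximal. Their convex hull contains zero, since otherwise a separating direction would decrease the maximum.

By Carathéodory's theorem, zero is a convex combination of at most $t+1$ of these gradients, with points $\theta_l$ and weights $\nu_l$. The convex function $\sum_l\nu_l|q(\theta_l)|^2$ is then minimized at $q_*$. By (A4),

$$\sum_l\nu_l|q(\theta_l)|^2\ge\rho^2\qquad\text{for every } q \text{ in (4)}. \tag{A5}$$

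For each $l$, take the matrix $A_l$ from Lemma 2.2 and an eigenvector $x_l$ for $\theta_l$ with $x_l^*A_lx_l=1$. Identify $\mathbb C$ with $\Re^2$, and let $C$ be the real form of $\bigoplus_lA_l$. Group the coordinates belonging to vertex $j$ into block $j$.

Then $C\in\mathcal C(G,\kappa)$, its blocks have size at most $2t+2$, and $K$ is the real form of $\bigoplus_lT(A_l)^{-1}A_l$. Choose $s^*=\bigoplus_l\sqrt{\nu_l}\,x_l$ and $g=-Cs^*$. We have $\|s^*\|_C=1$, and $\|q(K)s^*\|_C^2$ is the left side of (A5). This proves (6) with $c=3(c_1/b)^\gamma$. □

*Proof of Lemma 2.3:* Put $a=\mathbf 1^*X\mathbf 1$. Since $0\preceq X\preceq I$, we have $\|X\mathbf 1\|\le\sqrt a$. Also $X\mathbf 1\in V$. Thus $X-\Lambda(X\mathbf 1)$ annihilates $\mathbf 1$ and is bounded below by $-c'\sqrt a\,I$. It follows that

$$Y=X-\Lambda(X\mathbf 1)+(c'\sqrt a/\lambda)L$$

belongs to $\mathcal H_G$, is positive semidefinite, and annihilates $\mathbf 1$. By homogeneity and conjugation, $|\sigma(Y)|\le\tau\operatorname{tr}Y$. The lemma follows from $\|Y-X\|=O(\sqrt a)$. □

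*Proof of Theorem 2.2:* One pass multiplies the error by $f(K^{-1})$, where

$$f(\mu)=\Big(1-\frac1{2\mu}\Big)^M\prod_{j=3}^M\Big(1-\frac{R}{j^{\beta}\mu}\Big),\qquad \beta=\frac1\gamma\in(1,2].$$

The Crouzeix–Palencia theorem [13] states that if $f$ is holomorphic near the numerical range of a matrix $N$, then $\|f(N)\|$ is at most $1+\sqrt2$ times the maximum of $|f|$ on that range. We apply it to $N=K^{-1}$ in the complexified $C$-inner product. It suffices to prove $|f|\le1/5$ on the numerical range.

i) A point of this range has the form $\mu=x^*Tx/x^*Cx$, where we may assume $x^*Dx=1$. The matrix $X_{jk}=x_j^*C_{jk}x_k$ belongs to $\mathcal H_G$, is positive semidefinite, and has trace one. With $a=\mathbf 1^*X\mathbf 1\ge1/\kappa$, equation (A1) gives

$$\mu=\frac{1+a+\mathrm i\,\sigma(X)}{2a}.$$

Since $\sqrt a/(1+a)\le(2\operatorname{Re}\mu)^{-1/2}$, Lemma 2.3 yields

$$\tfrac12\le\operatorname{Re}\mu\le\kappa,\qquad 
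\frac{|\operatorname{Im}\mu|}{\operatorname{Re}\mu}\le\tau+\frac{c_2}{\sqrt{2\operatorname{Re}\mu}}. \tag{A6}$$

We bound $f$ on the whole region (A6). By continuity, we may assume that $\mu$ is nonreal. With $c_3=1+\tau+c_2$, we have

$$|\mu|\le c_3\operatorname{Re}\mu,\qquad |\arg\mu|\le\varphi+O(|\mu|^{-1/2}). \tag{A7}$$

All implied constants in the rest of the estimate are independent of $B$.

ii) Take $B\ge8c_3$, and put

$$\zeta=R/\mu,\qquad h(v)=\ln|1-\zeta v^{-\beta}|\quad(v>0).$$

Then $8\le B/c_3\le|\zeta|\le2R$ and $M^\beta\ge2c_3|\zeta|$.

The function $h$ decreases up to $v_*$ and increases afterwards, where

$$v_*^\beta=\frac{|\zeta|^2}{\operatorname{Re}\zeta}\in\big[\,|\zeta|,\ c_3|\zeta|\,\big].$$

Thus $k=\lfloor v_*\rfloor$ satisfies $2\le k\le M$. Compare $h(j)$ with its integral over $[j-1,j]$ when $j\le k$, and over $[j,j+1]$ when $j>k$. This gives

$$\sum_{j=3}^Mh(j)\le\int_0^\infty h-\int_0^2h-\int_k^{k+1}h-\int_{M+1}^\infty h. \tag{A8}$$

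We estimate the four integrals in turn. The identity

$$\int_0^\infty\ln(1+yv^{-\beta})\,dv=\frac{\pi y^\gamma}{\sin\pi\gamma}$$

holds for $y>0$ and extends analytically to $y\notin(-\infty,0]$. Take $y=-\zeta$ and use $\gamma(\pi-\varphi)=\pi/2$. By (A7),

$$\int_0^\infty h=\frac{\pi|\zeta|^\gamma}{\sin\pi\gamma}\sin\big(\gamma(|\arg\mu|-\varphi)\big)
\le O\big(R^\gamma|\mu|^{-\gamma-1/2}\big)\le O(R^\gamma/|\mu|).$$

The last step uses $\gamma\ge1/2$ and $|\mu|\ge1/2$.

For $v\le2$ we have $|1-\zeta v^{-\beta}|\ge|\zeta|/8$, so

$$\int_0^2h\ge2\ln|\zeta|-O(1).$$

For $v\in[k,k+1]\subset(0,2v_*]$, completing the square and applying the mean value theorem give

$$|1-\zeta v^{-\beta}|\ge|\zeta|\,|v^{-\beta}-v_*^{-\beta}|\ge\frac{|v-v_*|}{8c_3v_*}.$$

Since $\int_k^{k+1}\ln|v-v_*|\,dv\ge-2$ and $v_*\le c_3|\zeta|$,

$$\int_k^{k+1}h\ge-\ln|\zeta|-O(1).$$

Finally, $h(v)\ge-2|\zeta|v^{-\beta}$ for $v\ge M$. As $M\ge R^\gamma$,

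$$\int_{M+1}^\infty h\ge-\frac{2|\zeta|M^{1-\beta}}{\beta-1}\ge-O(R^\gamma/|\mu|).$$

Substitution in (A8) gives, for some constant $c_4$,

$$\sum_{j=3}^Mh(j)\le c_4\frac{R^\gamma}{|\mu|}-\ln|\zeta|+c_4. \tag{A9}$$

iii) For each half step, (A6) and (A7) give

$$\Big|1-\frac1{2\mu}\Big|^2=1-\frac{\operatorname{Re}\mu-1/4}{|\mu|^2}\le1-\frac1{2c_3|\mu|}.$$

Together with (A9), this yields

$$\ln|f(\mu)|\le\Big(c_4-\frac{B}{4c_3}\Big)\frac{R^\gamma}{|\mu|}-\ln\frac B{c_3}+c_4.$$

For sufficiently large $B$, the right side is at most $-\ln5$. With this $B$ fixed, a pass uses $2M-2=O(\kappa^\gamma)$ cycles. □

*Proof of Theorem 2.3:* a) A feasible matrix for a subgraph remains feasible after padding with zeros. On a clique numbered $1,\dots,\omega$, take $X=uu^*/\omega$ with $u_j=e^{2\pi\mathrm ij/\omega}$. Then $X\mathbf 1=0$ and

$$\sigma(X)=\frac2\omega\sum_{m=1}^{\omega-1}(\omega-m)\sin\frac{2\pi m}{\omega}=\cot\frac\pi\omega.$$

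This is the regular polygon configuration of the discrete isoperimetric inequality [20].

b) Fix $\tau'>\tau$. By Lemma 2.3, there is $h>0$ such that the linear functional

$$X\mapsto\tau'\operatorname{tr}X+h\,\mathbf 1^*X\mathbf 1-\sigma(X)$$

is nonnegative on the positive semidefinite matrices in $\mathcal H_G$. This subspace contains $I$, an interior point of the positive semidefinite cone. By semidefinite duality, the functional equals $\operatorname{tr}(ZX)$ on $\mathcal H_G$ for some $Z\succeq0$. Comparing coefficients gives

$$Z_{jj}=\tau'+h,\qquad Z_{jk}=h\pm\mathrm i\quad\text{on edges}.$$

By the Schur product theorem, the matrix with entries $Y_{jk}=\exp(\pi(Z_{jk}-\tau'-h))$ is positive semidefinite. It has unit diagonal and equals $-e^{-\pi\tau'}$ on every edge. Its real part is therefore a Gram matrix showing that $\bar\vartheta\le1+e^{\pi\tau'}$. Let $\tau'$ decrease to $\tau$.

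c) Put $a=2\pi/r$. For $0\le v\le r/2$, define

$$F(v)=\mathrm i\Big(1-\frac{2v}r\Big)+\frac{e^{-\mathrm ia\min(v,1)}-e^{-\mathrm ia}}{\mathrm i(1-\cos a)}.$$

Extend $F$ by $F(-v)=\overline{F(v)}$ and by periodicity with period $r$. The extension is continuous, because $F(0)=\cot(\pi/r)$ and $F(r/2)=0$. Moreover,

$$F(v)=\mathrm i(1-2v/r)\qquad(1\le v\le r-1). \tag{A10}$$

Almost everywhere on $(-r/2,r/2)$,

$$F'(v)=-\frac{2\mathrm i}r-\frac{a\operatorname{sgn}(v)\,e^{-\mathrm iav}}{1-\cos a}\,1_{\{|v|<1\}}.$$

Integration shows that the coefficients of $F(v)=\sum_mF_me^{\mathrm iamv}$ satisfy $F_{-1}=0$ and

$$F_m=\frac{1-\cos((m+1)a)}{\pi(1-\cos a)\,m(m+1)}\ge0\qquad(m\ne0,-1).$$

The series converges absolutely. For $X\in\mathcal X$, each sum $\sum_{j,k}X_{jk}e^{\mathrm iam(\ell_j-\ell_k)}$ is nonnegative, and the sum for $m=0$ vanishes. By (A10) and (8),

$$0\le\sum_{j,k}X_{jk}F(\ell_j-\ell_k)=\cot\frac\pi r-\sigma(X).$$

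d) Fix two colors. On the forest they induce, choose unimodular numbers $u_j$ with $\bar u_ju_k=\mathrm i$ for every edge $j>k$. Set $u_j=0$ elsewhere. For $X\in\mathcal X$, the inequality $u^*Xu\ge0$ says that the contribution of this forest to $\sigma(X)$ is at most the sum of $X_{jj}$ over its vertices. Sum over all pairs of colors. Each edge occurs once and each vertex occurs $h-1$ times, so $\sigma(X)\le h-1$. □
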